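\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\bm{G}}

\title{\LARGE\bf Robust Inversion with More Outputs than Inputs:\\ Worst-Case Power Laws for Finite-Memory Bi-Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square system that is $(\mu,\nu)$-biLipschitz on every interval $[0,T]$ has a causal inverse which amplifies measurement noise by at most $1/\mu$. For linear systems this bound survives when there are more outputs than inputs. We study what replaces it for nonlinear systems with finite memory $L$. For each fixed distortion $\kappa=\nu/\mu>1$, the worst case of the optimal causal $\ell_2$ noise gain, in units of $1/\mu$, grows between two powers of $L$ with exponents strictly between $0$ and $1/2$. As $\kappa\to\infty$, our upper and lower exponents are both $1/2-\Theta(\kappa^{-2})$. As $\kappa\to1$, they are of order $(\kappa-1)^{1/2}$ and $(\kappa-1)^3$, so even nearly distance-preserving systems can force polynomial noise amplification. The upper bounds come from multiscale least-squares estimators and hold in all dimensions. The lower bounds hold against every causal estimator, for contracting time-invariant systems with one input and two outputs.
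\end{abstract}

\section{Introduction}

Recovering the input of a dynamical system from its measured output is a basic task in equalization, fault estimation and control. Two things are needed. Different inputs must produce distinguishable outputs, and some algorithm must exploit this in real time and in the presence of noise.

Zhang, Wang and Manchester \cite{zwm1,zwm2} obtain both from bi-Lipschitzness. If increments satisfy $\mu\|\Delta u\|_T\le\|\Delta y\|_T\le\nu\|\Delta u\|_T$ for all $T$, then the causal inverse amplifies output noise by at most $1/\mu$, however long the memory of the system. This fact underlies their error bounds, and their BiLipREN models have it by construction. These models are square, so every noisy measurement is the exact output of some input.

In this work we ask how far the guarantee extends to systems with more outputs than inputs. The bi-Lipschitz inequality still makes sense, but noise now moves the measurement off the range of the system. We show that the constant bound is replaced by a power of the memory length, and we bound the exponent from both sides.

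\subsection{Causal Left Inverses}
For linear time-invariant systems nothing is lost. By the Toeplitz corona theorem \cite{arveson,nagy,schubert}, a stable system with $\|y\|_T\ge\mu\|u\|_T$ for all $u$ and $T$ has a causal left inverse of $H_\infty$ norm at most $1/\mu$. The large lower bounds known in the matrix corona problem \cite{treil} concern a weaker, pointwise hypothesis on the transfer function. For nonlinear systems, causality is known to be an additional constraint in operator interpolation \cite{foias}. Output--input stability \cite{liberzon} bounds inputs in terms of outputs, and discounted least squares gives robust state estimators \cite{knufer}. We use the latter as the first step of our upper bounds.

\subsection{Bi-Lipschitz Maps}
Without causality nothing is lost either. Kirszbraun's theorem \cite{kirszbraun} says that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. It gives a batch estimator of gain $1/\mu$. Applying it separately at each of $T$ times gives a causal estimator of gain $\sqrt T/\mu$. We know of no published improvement of this exponent for general nonlinear bi-Lipschitz systems, and of no published lower bound that approaches it.

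Distance-preserving maps between Euclidean spaces are affine, and \cite{zwm1} invokes the Mazur--Ulam theorem to justify affine inner factors. In high dimension, near-isometries can be far from affine \cite{matouskova,kalton}. We borrow the logarithmic spiral used in that literature, which goes back to John \cite{john}.

\subsection{Contributions}
For systems with memory $L$ and fixed distortion $\kappa=\nu/\mu$, we prove the following about the noise gain, measured in units of $1/\mu$.
\begin{itemize}
\item We construct causal estimators with gain $O(L^{1/2-c/\kappa^2})$, and systems for which every causal estimator has gain at least $L^{1/2-C/\kappa^2-o(1)}$. Here $c,C>0$ are absolute constants.
\item For every $\kappa>1$ we construct systems whose optimal gain grows as a positive power of $L$. We also give estimators whose exponent tends to zero as $\kappa\to1$. In this regime our two exponents do not match.
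\end{itemize}

{\bf Notation.} The set of sequences $\mathbb N\to\R^m$ is $\ell^m$, and $|\cdot|$ is the Euclidean norm. For a set $W$ of times, $\|x\|_W^2=\sum_{t\in W\cap\mathbb N}|x_t|^2$. We put $\|x\|_T=\|x\|_{[0,T]}$ and $\|x\|=\|x\|_{\mathbb N}$. When two inputs are compared, quantities belonging to the second carry a prime, and $\Delta$ denotes the difference. Logarithms are natural unless a base is shown, and $x_+=\max(x,0)$.

\section{Preliminaries}

A system with \emph{memory} $L\ge1$ has the form
\begin{equation}\label{eq:sys}
y_t=h(x_t,u_t),\qquad x_t=(u_{t-1},\dots,u_{t-L}),
\end{equation}
with $u_t\in\R^m$ and $y_t\in\R^p$. It is contracting, since the initial state is forgotten after $L$ steps. We write $\G_a$ for its input-output operator from $x_0=a$, and $\G=\G_0$.

\begin{defn}
System \eqref{eq:sys} is \emph{$(\mu,\nu)$-biLipschitz}, $0<\mu\le\nu$, if for all $a,u,u',T$,
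\[
\mu\|\Delta u\|_T\le\|\G_a(u)-\G_a(u')\|_T\le\nu\|\Delta u\|_T .
\]
\end{defn}

\begin{defn}
The \emph{noise gain} $\beta(\G)$ is the infimum of all $\beta$ for which some causal map $\bm R:\ell^p\to\ell^m$ satisfies
\begin{equation}\label{eq:gain}
\|\bm R(\G(u)+e)-u\|_T\le\beta\|e\|_T\quad\forall u,e,T.
\end{equation}
No continuity or time invariance is required of $\bm R$.
\end{defn}

\begin{remark}
Every state $a$ is reached from $0$ by an input of norm $|a|$, so $\|\G_a(u)-\G(u)\|\le\nu|a|$. Thus \eqref{eq:gain} also covers an unknown initial state, with error at most $\beta(\nu|a|+\|e\|_T)$. This is the form of the reconstruction bound in \cite[Def.~2]{zwm2}.
\end{remark}

We use two standard facts.

\emph{Packing.} For $0<\zeta<1$ and $Q\ge2$ there are $Q$ unit vectors in dimension $\lceil4\zeta^{-2}\log Q\rceil$ whose pairwise inner products have modulus at most $\zeta$. This follows from Hoeffding's inequality for random sign vectors and a union bound.

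\emph{Spirals.} For vectors $z,z'$ and angles $\theta,\theta'$, expanding the squares gives
\begin{multline}\label{eq:rot}
\big|\,|\Delta(z\cos\theta)|^2+|\Delta(z\sin\theta)|^2-|\Delta z|^2\big|\\
=2|\langle z,z'\rangle|(1-\cos\Delta\theta)\le|z||z'|(\Delta\theta)^2 .
\end{multline}
Let $\Theta_{a,b}(r)$ equal $0$ for $r\le a$, equal $\pi/2$ for $r\ge b$, and be affine in $\log r$ in between. Its slope is $\epsilon=\pi/(2\log(b/a))$. We have
\begin{equation}\label{eq:log}
rr'\log^2(r/r')\le(r-r')^2,\qquad r,r'>0.
\end{equation}
Hence, for $\omega\in[0,1]$ and $\theta=\omega(\pi/2-\Theta_{a,b}(|z|))$, the map
\begin{equation}\label{eq:spiral}
z\mapsto(z\cos\theta,\ z\sin\theta)
\end{equation}
changes squared distances by a factor in $[1-\epsilon^2,1+\epsilon^2]$. Its second component has norm at most $b$, and equals $z$ when $\omega=1$ and $|z|\le a$.

\section{Robust Inversion of Non-square Models}

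In this section we state the main result and prove its upper bounds.

\subsection{The Growth Exponent}
Let $\Gamma(L,\kappa)$ be the supremum of $\mu\beta(\G)$ over all $m,p,\mu$ and all $(\mu,\kappa\mu)$-biLipschitz systems with memory $L$. It is nondecreasing in both arguments, and $y_t=(u_t,0)$ shows that $\Gamma\ge1$. Let $\gamma_-(\kappa)$ and $\gamma_+(\kappa)$ be the lower and upper limits of $\log\Gamma(L,\kappa)/\log L$ as $L\to\infty$.

\begin{thm}\label{thm:main}
For every $\kappa\ge1$,
\begin{equation}\label{eq:large}
\frac12-\frac{10^5}{\kappa^2}\le\gamma_-\le\gamma_+\le\frac12-\frac1{514\kappa^2}.
\end{equation}
There is an absolute constant $c_0>0$ such that, for $1\le\kappa\le2$,
\begin{equation}\label{eq:small}
c_0(\kappa-1)^3\le\gamma_-\le\gamma_+\le\log_2\!\big(\kappa+\sqrt{\kappa^2-1}\big).
\end{equation}
In particular $0<\gamma_-\le\gamma_+<1/2$ for every $\kappa>1$. The lower bounds remain true if only systems with $m=1$ and $p=2$ are allowed.
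\end{thm}

The upper bounds are Propositions~\ref{p:up1} and~\ref{p:up2}. The lower bounds are Propositions~\ref{p:low1} and~\ref{p:low2}. We have not optimized the constants.

\subsection{Least-Squares Fits}
For the rest of this section we scale the output so that $\mu=1$ and $\nu=\kappa$. The measurement is $\tilde y=\G(u)+e$. By causality it suffices to prove \eqref{eq:gain} without truncation when $\|e\|<\infty$.

Write $w\oplus_su$ for the sequence equal to $w$ up to time $s$ and to $u$ afterwards. The \emph{fit} on $W=(s,t]$ with past $w$ is a minimizer $v$ of $\|\tilde y-\G(w\oplus_sv)\|_W$. It exists because this function of $v|_W$ is continuous and coercive. Ties are broken by a fixed rule. The lower Lipschitz bound and the triangle inequality give
\begin{equation}\label{eq:fit}
\|v-u\|_W\le2\|\tilde y-\G(w\oplus_su)\|_W .
\end{equation}
The influence of the past is bounded by
\begin{multline}\label{eq:past}
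\|\G(w\oplus_su)-\G(w'\oplus_su)\|_{(s,\infty)}\\
\le\sqrt{\kappa^2-1}\,\|\Delta w\|_{(s-L,s]} .
\end{multline}
Indeed, finite memory lets us assume that $w=w'$ up to time $s-L$. We then subtract the squared lower Lipschitz bound at time $s$ from the squared upper bound at a later time.

\begin{lem}\label{l:base}
There are estimates $w^t$, computed from $\tilde y_0,\dots,\tilde y_t$, such that
\[
\sum_{t\in Z}\|w^t-u\|_{(t-L,t]}^2\le100\kappa^2\|e\|^2
\]
for every set $Z$ of times that are at least $L$ apart.
\end{lem}
\begin{proof}
Define $\lambda\in(0,1)$ by $\lambda^{-L}=1+1/(4\kappa^2)$, and let $[x]_t^2=\sum_{\tau=0}^t\lambda^{t-\tau}|x_\tau|^2$. Take two inputs and an integer $s<t$. Comparing both inputs with $u'\oplus_su$ and using \eqref{eq:past} gives
\[
\|\Delta u\|_{(s,t]}^2\le2\|\Delta y\|_{(s,t]}^2+2\kappa^2\|\Delta u\|_{(s-L,s]}^2 .
\]
Multiply by $(1-\lambda)\lambda^{t-1-s}$ and sum over all integers $s<t$:
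\[
[\Delta u]_t^2\le2[\Delta y]_t^2+2\kappa^2(\lambda^{-L}-1)[\Delta u]_t^2 .
\]
Thus $[\Delta u]_t\le2[\Delta y]_t$. A minimizer $w^t$ of $[\tilde y-\G(w)]_t$ therefore has $[w^t-u]_t\le4[e]_t$. Since $\lambda^{-L}\le5/4$, we get $\|w^t-u\|_{(t-L,t]}^2\le20[e]_t^2$. Finally, $\sum_{t\in Z}[e]_t^2\le\|e\|^2/(1-\lambda^L)\le5\kappa^2\|e\|^2$.
\end{proof}

\subsection{Two Multiscale Estimators}
The first estimator is effective when the distortion is small.

\begin{prop}\label{p:up1}
$\Gamma(L,\kappa)\le22\kappa^2(2L)^{\log_2(\kappa+\sqrt{\kappa^2-1})}$.
\end{prop}
\begin{proof}
Let $n=\lceil\log_2L\rceil$ and $\sigma=\sqrt{\kappa^2-1}$. To each dyadic interval $W=(s,t]$ of length at most $2^n$ we assign a past $w$, computed from the data up to time $s$. Put $r_W=\|\tilde y-\G(w\oplus_su)\|_W$.

An interval of length $2^n$ receives $w^s$, except for the first, whose past is empty. By \eqref{eq:past} and Lemma~\ref{l:base}, these intervals satisfy $(\sum r_W^2)^{1/2}\le11\kappa^2\|e\|$.

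Now let $W$ have past $w$ and halves $W_0,W_1$. The left half $W_0$ inherits $w$. The right half receives $w\oplus_sv$, where $v$ is the fit on $W_0$. Write $r_W^2=a^2+b^2$ with $a=r_{W_0}$ and $b\ge0$. By \eqref{eq:fit} and \eqref{eq:past}, $r_{W_1}\le b+2\sigma a$. The matrix $\left[\begin{smallmatrix}1&0\\2\sigma&1\end{smallmatrix}\right]$ has norm $\kappa+\sigma$, so
\[
r_{W_0}^2+r_{W_1}^2\le(\kappa+\sigma)^2r_W^2 .
\]
After $n$ halvings the intervals are single times. Their fits form a causal estimate, whose error is at most $22\kappa^2(\kappa+\sigma)^n\|e\|$ by \eqref{eq:fit}.
\end{proof}

The second estimator beats the exponent $1/2$ at every distortion. The error of a sliding-window estimate cannot be large in every dyadic band of lags, and an accurate band lets us refit everything more recent. The argument resembles the hole-filling technique of elliptic regularity theory.

\begin{prop}\label{p:up2}
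$\Gamma(L,\kappa)\le20\kappa L^{1/2-1/(514\kappa^2)}$.
\end{prop}
\begin{proof}
Let $S_j$ be the infimum of all $S$ for which there are estimates $v^t$, computed from the data up to time $t$, with
\[
\sum_t\|v^t-u\|_{(t-2^j,t]}^2\le S\|e\|^2\quad\forall u,e.
\]
Then $S_0=\beta(\G)^2$, and $S_j$ is nondecreasing in $j$. Let $n=\lfloor\log_2L\rfloor$. Summing Lemma~\ref{l:base} over the residue classes modulo $L$ gives $S_n\le200\kappa^22^n$. With $k=\lceil256\kappa^2\rceil$, we claim that
\begin{equation}\label{eq:rec}
S_{j-k}\le2^j/16+S_j/4,\qquad k\le j\le n.
\end{equation}

Take estimates $v^t$ at level $j$ with constant $S$. For $j-k\le i<j$ put
\[
\hat u^i_\tau=2^{-i}\sum_{2^i\le d<2^{i+1}}v_\tau^{\tau+d},\qquad E_i=\|\hat u^i-u\| .
\]
The bands of lags $d$ are disjoint, so convexity gives $\sum_i2^iE_i^2\le S\|e\|^2$.

At time $t$, the sequence $\hat u^i$ is known up to $s=t-2^{i+1}$. Let $v^{t,i}$ be the fit on $W=(s,t]$ with this past. Inserting $\G(\hat u^i)$ in \eqref{eq:fit} gives
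\begin{multline*}
\tfrac12\|v^{t,i}-u\|_W\le\|e\|_W+\|\G(u)-\G(\hat u^i)\|_W\\
+\kappa\|\hat u^i-u\|_W .
\end{multline*}
Each time lies in $2^{i+1}$ of these windows, and $\|\G(u)-\G(\hat u^i)\|\le\kappa E_i$. Hence
\begin{align*}
\sum_t\|v^{t,i}-u\|_W^2&\le2^{i+3}(\|e\|+2\kappa E_i)^2\\
&\le16\cdot2^i\|e\|^2+64\kappa^22^iE_i^2 .
\end{align*}
Average the $k$ estimates $v^{t,i}$ on $(t-2^{j-k},t]$. By convexity, the average has constant at most $(16\cdot2^j+64\kappa^2S)/k$. This proves \eqref{eq:rec}.

By induction, $S_{n-rk}\le200\kappa^22^{n-r}$ whenever $rk\le n$. Taking $r=\lfloor n/k\rfloor$ gives $S_0\le400\kappa^2L^{1-1/k}$, and $k\le257\kappa^2$.
\end{proof}

\section{Bi-Lipschitz Models That Are Hard to Invert}

Both lower bounds arrange the input in blocks indexed by a tree. The noise hides only the root block. Each block then masks its children, and a block is revealed after its subtree has been read. At any instant only one branch is hidden, which keeps the system bi-Lipschitz. A causal estimator, however, has to guess at every leaf.

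\subsection{From Finite Schedules to Time-Invariant Systems}

\begin{defn}
A \emph{schedule} of length $T$ has slots $1,\dots,T$. Some slots $j$ read a scalar $u_j$. Every slot $j$ emits a scalar $g_j(u)$, which depends only on what has been read up to and including slot $j$. The schedule is $(\mu,\nu)$-biLipschitz if $\mu\|\Delta u\|_t\le\|\Delta g\|_t\le\nu\|\Delta u\|_t$ for all $t\le T$, where the norm of $\Delta u$ is taken over read slots.

It \emph{hides $n$ bits at amplitude $\alpha$} if there are $n$ disjoint blocks of read slots, together with inputs $u(b)$ and noises $\|e(b)\|\le1$ indexed by $b\in\{0,1\}^n$, such that for each $i$:
\begin{itemize}
\item up to the end of block $i$, the observation $g(u(b))+e(b)$ depends only on $b_1,\dots,b_{i-1}$;
\item flipping $b_i$ moves block $i$ of $u(b)$ by at least $\alpha$.
\end{itemize}
\end{defn}

\begin{lem}\label{l:red}
Suppose that a $(\mu,\nu)$-biLipschitz schedule of length $T$, with $\mu\le1\le\nu$, hides $n$ bits at amplitude $\alpha$. Then for every $\kappa>\nu/\mu$, a system with $m=1$ and $p=2$ shows that
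\[
\Gamma(2T,\kappa)\ge\mu\alpha\sqrt n/4 .
\]
\end{lem}
\begin{proof}
Subtracting a constant, assume $g(0)=0$. We let a large input pulse start the schedule. For $\Lambda>0$ define
\[
\omega_s=\Big(1-\tfrac3\Lambda\max\{|u_s-\Lambda|,|u_{s-1}|,\dots,|u_{s-T}|\}\Big)_+ .
\]
Two times with $\omega_s>0$ are more than $T$ apart, so their windows $(s,s+T]$ are disjoint. Outside these windows put $y_t=(u_t,0)$.

Let $R$ exceed the moduli of all entries of the $u(b)$, and let $R'>R$. At time $t=s+j$ in a window, put $\theta_t=\omega_s(\pi/2-\Theta_{R,R'}(|u_t|))$ if slot $j$ reads, and $\theta_t=0$ otherwise. Feed $u_t\sin\theta_t$ to the read slots, and output
\[
y_t=(u_t\cos\theta_t,\ g_j).
\]
This defines a time-invariant system with memory $2T$.

Compare two inputs with the same initial state. First use the numbers $\omega_s$ of one input for both. By \eqref{eq:spiral} and $\mu\le1\le\nu$, the bi-Lipschitz inequalities then hold with constants $\mu\sqrt{1-\epsilon^2}$ and $\nu\sqrt{1+\epsilon^2}$, where $\epsilon\to0$ as $R'\to\infty$. A window that starts before time $0$ causes no difficulty, because all increments vanish at negative times.

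Next, $y_t-(u_t,0)$ is a sum of $T$ terms, one for each $s\in[t-T,t)$, and the term for $s$ vanishes when $\omega_s=0$. The angle is zero for inputs of modulus at least $R'$. Each term is therefore Lipschitz in $\omega_s$, uniformly in $u$ and $\Lambda$. Also $|\Delta\omega_s|\le3\Lambda^{-1}\|\Delta u\|_{[s-T,s]}$. Restoring the true $\omega_s$ thus changes $\|\Delta y\|_t$ by at most $C\Lambda^{-1}\|\Delta u\|_t$, where $C$ depends only on $T,\nu,R'$. Choosing first $R'$ and then $\Lambda$ large makes the system $(\tilde\mu,\kappa\tilde\mu)$-biLipschitz with $\tilde\mu\ge\mu/2$.

Start from the zero state. Apply $u_0=\Lambda$, then $u(b)$ in the read slots and zero in the others. At times $1,\dots,T$ the output is $(0,g(u(b)))$. Add $e(b)$ to its second component. A causal estimate of block $i$ does not depend on $b_i$. For uniformly random $b$, its mean squared error is therefore at least $\alpha^2/4$. Some $b$ has total error at least $\alpha\sqrt n/2$, so $\beta(\G)\ge\alpha\sqrt n/2$.
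\end{proof}

\subsection{Large Distortion}

\begin{prop}\label{p:low1}
$\gamma_-(\kappa)\ge1/2-10^5/\kappa^2$.
\end{prop}
\begin{proof}
Since $\gamma_-\ge0$, we may assume $\kappa^2\ge2\cdot10^5$. Put $\rho=(1-10^5/\kappa^2)^{1/2}$.

\emph{Construction.} Take a complete binary tree of depth $d$, with leaves $1,\dots,n=2^d$ from left to right. Identify each node $I$ with its set of leaves, and put $r_I=\rho^{\operatorname{depth}I}$. By the packing fact, choose unit vectors $a_I(c)$, $c\in\{0,1\}^I$, in dimension $O(\#I)$ and with pairwise inner products at most $1/2$. They are at least $1$ apart, so at most one of the bumps
\[
s_c(z)=(1-2|z-a_I(c)|)_+
\]
is nonzero at any point. Write the input block of node $I$ as $r_Iz_I$. If $P$ is the parent of $I$, define
\begin{align*}
\phi_I&=\sum_{c\in\{0,1\}^P}s_c(z_P)\,a_I(c|_I),\\
\psi_I&=\sum_{c\in\{0,1\}^I}s_c(z_I)\,\big(1,\ (1-s_c(z_I))a_I(c)\big).
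\end{align*}
At the root, $\phi_I=0$ and $\psi_I$ is given by the same formula. The schedule runs the root, where running $I$ means:
\begin{enumerate}
\item read $r_Iz_I$ and emit $r_I(z_I-\phi_I)$, one coordinate per slot;
\item emit $r_I\psi_I$;
\item run the children of $I$ from left to right;
\item emit $r_Iz_I$.
\end{enumerate}
Its length is $O(d2^d)$.

\emph{Upper Lipschitz bound.} Let $\sigma_I=\sum_c|\Delta s_c(z_I)|$. At most two terms are nonzero, so $\sigma_I\le4|\Delta z_I|$. Moreover $|\Delta\phi_I|\le\sigma_P$ and $|\Delta\psi_I|\le\sqrt2\sigma_I$. In bounding $\|\Delta g\|_t^2$, the squared increment read so far at a node is counted with weight at most $2+32+1$ at that node, and $32$ at each child. So we may take $\nu=10$.

\emph{Lower Lipschitz bound.} Say that node $I$ has a \emph{conflict} if $s_c(z_I)>1/2$ and $s_{c'}(z_I')>1/2$ for some $c\ne c'$. A conflict implies $|\Delta z_I|>1/2$. Without a conflict,
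\begin{equation}\label{eq:noconf}
\sigma_I\le6|\Delta\psi_I| .
\end{equation}
To see this, let $s,s'$ be the bump heights at the two points. The first component of $\psi_I$ gives $|s-s'|\le|\Delta\psi_I|$. This suffices unless the points lie in different bumps. In that case we may assume $s\le1/2$. The second component then gives $|\Delta\psi_I|\ge\frac{\sqrt3}2s(1-s)\ge\frac{\sqrt3}4s$. Since $\sigma_I=s+s'\le2s+|s-s'|$, we obtain \eqref{eq:noconf}.

Fix $t$ and put $Y=\|\Delta g\|_t^2$. By step 4, the finished nodes contribute at most $Y$ to $\|\Delta u\|_t^2$. The nodes that are started but unfinished form a path from the root. Index them by their depths $0,\dots,q$. Steps 1 and 2 are complete for $i<q$. At node $q$ we keep only the coordinates already read.

Let $\chi_i$ be the indicator of a conflict at node $i<q$, and put
\[
v_i=|\Delta(z_i-\phi_i)|+6|\Delta\psi_{i-1}|,\qquad\psi_{-1}=\chi_{-1}=0 .
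\]
By Cauchy--Schwarz, $\sum_i\rho^{2i}v_i^2\le37Y$. By \eqref{eq:noconf} and $|\phi_i|\le1$,
\[
|\Delta z_i|\le v_i+2\chi_{i-1}.
\]
If a maximal run of conflicts starts at $j$, this inequality forces $v_j>1/2$. Summing a geometric series over each run gives
\[
\sum_i\rho^{2i}\chi_{i-1}\le\frac4{1-\rho^2}\sum_j\rho^{2j}v_j^2 .
\]
By the triangle inequality, the path contributes at most $25\cdot37\,Y/(1-\rho^2)$ to $\|\Delta u\|_t^2$. So we may take $\mu=\sqrt{1-\rho^2}/31$, and then $\nu/\mu<\kappa$.

\emph{Hidden bits.} Take $z_I=a_I(b|_I)$. Step 1 emits zero, except for a unit vector at the root, which we cancel with the noise. Step 2 does not depend on $b$, and step 4 involves only leaves that have already been read. The leaf blocks therefore hide $2^d$ bits at amplitude $\rho^d$.

Lemma~\ref{l:red} gives $\Gamma(L,\kappa)\ge\frac\mu4(2\rho^2)^{d/2}$ for some $L=O(d2^d)$. As $d$ is arbitrary and $\Gamma$ is monotone, $\gamma_-\ge\frac12\log_2(2\rho^2)$. Finally, $\log_2(1-x)\ge-2x$ on $[0,1/2]$.
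\end{proof}

\subsection{A Nearly Isometric Router}
To approach $\kappa=1$, a node must divide its energy among its children with almost no distortion. The difficulty is that the vectors sent on for different bit strings cannot all be nearly orthogonal, since an early child must learn nothing about later bits. The next lemma allows arbitrary correlations between siblings in a forest of prefixes.

Let $J$ be a large perfect square and $J_0=J-8\sqrt J$. Consider a finite rooted forest with all leaves at depth $J$. Each non-root vertex $v$ carries a unit vector $a_v\in\R^M$. Each vertex of depth $1,\dots,J_0$ also carries a vector $f_v$ in another Euclidean space. We call these data \emph{$\zeta$-incoherent} if
\begin{itemize}
\item $|\langle a_v,a_w\rangle|\le\zeta$ for $v\ne w$;
\item $\big||f_v|^2-1\big|\le\zeta$, and $|\langle f_v,f_w\rangle|\le\zeta$ whenever $v$ and $w$ have different parents.
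\end{itemize}
For a root-to-leaf path $\Pi$, with the root omitted, let $z_\Pi$ be the vector in the span of $\{a_v\}_{v\in\Pi}$ such that $\langle z_\Pi,a_v\rangle=1$ for all $v\in\Pi$. It is well defined for $\zeta<1/J$.

Below, $o(1)$ denotes a quantity that tends to zero with $\zeta$ for fixed $J$, uniformly in the forest and the dimensions. The coefficients of $z_\Pi$ are $1+o(1)$, and $|z_\Pi|^2=J+o(1)$.

\begin{lem}\label{l:router}
There is an absolute constant $C$ such that for every sufficiently large square $J$ there is $\zeta>0$ with the following property. For any $\zeta$-incoherent data there are functions $q_v:\R^M\to\R$, for $v$ of depth $1,\dots,J_0$, and a map $\Psi:\R^M\to\R^{2M}$ such that:
\begin{itemize}
\item[a)] $q_v(z_\Pi)=1$ if $v\in\Pi$, and $q_v(z_\Pi)=0$ otherwise;
\item[b)] at any point, at most $2J^4$ of the $q_v$ are nonzero, and no two of these vertices are siblings;
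\item[c)] $\sum_v(\Delta q_v)^2\le\frac32|\Delta z|^2$;
\item[d)] with $\Phi=\sum_vq_vf_v$, the map $(\Phi,\Psi)$ changes squared distances by a factor in $[1-\delta,1+\delta]$, where $\delta=C/\log J$.
\end{itemize}
\end{lem}
\begin{proof}
All constants in $O(\cdot)$ are absolute. First apply \eqref{eq:spiral} with $\omega=1$, $a=2\sqrt J$ and $b=J$. Its first component supplies $M$ coordinates of $\Psi$. Its second component fixes every $z_\Pi$ and has norm at most $J$. It therefore suffices to work on the ball $|z|\le J$.

\emph{Definition.} Put $c_v=\langle z,a_v\rangle$ and $\bar c_v=(|c_v|-J^{-1/2})_+$. The Gram matrix of at most $4J^4$ of the $a_v$ is $I+o(1)$ in operator norm. Hence $\bar c$ has at most $2J^3$ nonzero entries, and
\[
|\bar c|^2\le2J^2,\qquad|\Delta\bar c|^2\le2|\Delta z|^2 .
\]
Let $D_v$ be the set of strict descendants of $v$, and let $\hat v$ be its parent. With $K=J^{1/8}$, define
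\begin{gather*}
r_v^2=1+\sum_{x\in D_v}\bar c_x^2,\qquad
s_v^2=1+\sum_{x\in D_{\hat v}\setminus D_v}\bar c_x^2,\\
\theta_v=\Theta_{K,K^2}(r_{\hat v}/s_v),
\end{gather*}
except that $\theta_v=0$ at depths greater than $J_0$. Put
\[
q_v=c_v\sin\theta_v,\qquad\Psi_0=z-\sum_vc_v(1-\cos\theta_v)a_v .
\]
The map $\Psi_0$ supplies the other $M$ coordinates of $\Psi$. Note that $|c_v|\le2s_v\le2r_{\hat v}$ and $1\le r_v\le2J$.

Call $v$ \emph{active} if $\theta_v>0$. Then $r_{\hat v}>Ks_v$, so $v$ has a descendant in the support of $\bar c$. If $w\ne v$ is a sibling of an active $v$, then $s_v^2+s_w^2\ge r_{\hat v}^2$. Thus $w$ is inactive and
\begin{equation}\label{eq:sib}
s_w\ge\sqrt{K^2-1}\,s_v .
\end{equation}
These observations prove b).

At $z_\Pi$, the vector $\bar c$ vanishes off $\Pi$ and has entries in $[1/2,1]$ on $\Pi$. Vertices off $\Pi$ are inactive. For $v\in\Pi$ of depth at most $J_0$, we have $s_v^2\le2$ and $r_{\hat v}^2\ge2\sqrt J$, so $\theta_v=\pi/2$. This proves a).

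\emph{Variation of the angles.} Let $A$ be the set of vertices active for $z$ or $z'$, so $\#A\le4J^4$. Fix a vertex $x$ and follow the path from its root to $x$. If the path enters $w$ while a different sibling $v$ is active for $z$, then $r_w\le s_v<r_{\hat w}/K$. Since $r$ is nonincreasing along the path, this happens at most $\log(2J)/\log K\le9$ times. The same holds for $z'$. So at most $18$ vertices $v\in A$ with $x\in D_{\hat v}$ lie off the path.

In particular, $x\in D_{\hat v}\setminus D_v$ for at most $19$ vertices $v\in A$. Since $(\Delta s_v)^2$ is at most the sum of $(\Delta\bar c_x)^2$ over $D_{\hat v}\setminus D_v$,
\begin{equation}\label{eq:ds}
\sum_{v\in A}(\Delta s_v)^2\le38|\Delta z|^2 .
\end{equation}

For $v$ on the path, use $c_v^2\le2(r_{\hat v}^2-r_v^2)+2/J$. The sum over the path then satisfies
\[
\sum_v\frac{c_v^2}{r_{\hat v}^2}\le2\sum_v\log\frac{r_{\hat v}^2}{r_v^2}+2\le4\log(2J)+2,
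\]
and likewise for $z'$. Put $\tau_v=|c_vc_v'|/(r_{\hat v}r_{\hat v}')\le4$. By Cauchy--Schwarz and the count of off-path vertices, the sum of $\tau_v$ over all $v\in A$ with $x\in D_{\hat v}$ is $O(\log J)$. As $(\Delta r_{\hat v})^2\le\sum_{x\in D_{\hat v}}(\Delta\bar c_x)^2$, exchanging sums gives
\[
\sum_{v\in A}\tau_v(\Delta r_{\hat v})^2=O(\log J)|\Delta z|^2 .
\]
The slope of $\Theta_{K,K^2}$ is $\epsilon=4\pi/\log J$. By \eqref{eq:log} and \eqref{eq:ds},
\begin{align}
\sum_{v\in A}|c_vc_v'|(\Delta\theta_v)^2
&\le2\epsilon^2\sum_{v\in A}\big(\tau_v(\Delta r_{\hat v})^2+4(\Delta s_v)^2\big)\nonumber\\
&=O(1/\log J)|\Delta z|^2 .\label{eq:twist}
\end{align}

\emph{Distances.} Write $\tilde c_v=c_v\cos\theta_v$. By \eqref{eq:rot} and \eqref{eq:twist},
\[
\sum_{v\in A}\big((\Delta q_v)^2+(\Delta\tilde c_v)^2-(\Delta c_v)^2\big)=O(1/\log J)|\Delta z|^2 .
\]
Since $\sum_A(\Delta c_v)^2\le(1+o(1))|\Delta z|^2$, this proves c) and gives $\sum_A(\Delta\tilde c_v)^2=O(|\Delta z|^2)$. Expanding the square,
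\[
|\Delta\Psi_0|^2=(1+o(1))|\Delta z|^2+\sum_{v\in A}\big((\Delta\tilde c_v)^2-(\Delta c_v)^2\big).
\]
For small $\zeta$ we conclude that
\[
|\Delta\Psi_0|^2+\sum_v(\Delta q_v)^2=(1+O(1/\log J))|\Delta z|^2 .
\]

Finally, $|\Delta\Phi|^2$ equals $(1+o(1))\sum_v(\Delta q_v)^2$ plus the cross terms of sibling pairs in $A$. By the sibling property of active vertices, these pairs are disjoint. In each pair, one vertex $v$ is active only for $z$, and the other vertex $w$ only for $z'$. By symmetry assume $s_v\ge s_w'$. Then \eqref{eq:sib} gives $|\Delta s_w|\ge Ks_v/2$, and so
\[
|\Delta q_v\,\Delta q_w|\le4s_vs_w'\le16K^{-2}(\Delta s_w)^2 .
\]
By \eqref{eq:ds}, the cross terms total $O(J^{-1/4})|\Delta z|^2$. This proves d).
\end{proof}

\subsection{Distortion Close to One}
We now alternate the router with a small rotation. The rotation is that of a first-order dynamic orthogonal layer, whose causal inverse is unstable. The router spreads this instability over a tree, so that it is absent along any one branch.

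\begin{prop}\label{p:low2}
$\gamma_-(\kappa)\ge c_0(\kappa-1)^3$ for $1<\kappa\le2$.
\end{prop}
\begin{proof}
Let $\eta=(\kappa-1)/100=\sin^2\varphi$ with $\varphi\in(0,\pi/2)$. Choose $J$ in Lemma~\ref{l:router} so that $\delta\le\eta^2$, $8/\sqrt J\le\eta/2$ and $\log J=O(\eta^{-2})$. Put $N=16J_0$. Take a complete $N$-ary tree of depth $d$, with leaves $1,\dots,n=N^d$ from left to right.

\emph{Codes.} We attach a forest to each node $I$. Let $t_0$ be the number of leaves to the left of $I$. If $I$ is internal, divide its children into $J_0$ consecutive groups of $16$. Let $t_j$ be the last leaf below group $j$, and put $t_j=t_{J_0}$ for $J_0<j\le J$. If $I$ is leaf $i$, put $t_j=i$ for $1\le j\le J$. The forest has one vertex of depth $j$ for each string in $\{0,1\}^{t_j}$, and parents are given by truncation.

There are at most $J2^n$ non-root vertices. By the packing fact, we can give them unit vectors with inner products as small as we wish in terms of $J$, in a dimension $M=O_J(n)$. Each $b\in\{0,1\}^n$ selects a path $\Pi$, and we write $z_I(b)=z_\Pi$. This vector does not depend on the bits to the right of $I$. If $b$ and $b'$ differ in their first $t_1$ bits, their paths are disjoint, so
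\begin{equation}\label{eq:orth}
\langle z_I(b),z_I(b')\rangle=o(1).
\end{equation}

Let $I$ be internal and let $v$ be a vertex of depth $j\in[1,J_0]$. Define $f_v\in(\R^M)^N$ to have component $z_{I'}(v)/(4\sqrt J)$ for each child $I'$ in group $j$, and zero elsewhere. Then $|f_v|^2=1+o(1)$. Vectors at different depths have disjoint supports. Vertices of equal depth with different parents give inner product $o(1)$, by \eqref{eq:orth} for the children. So Lemma~\ref{l:router} applies.

Let $\Phi_{I'}$ be the component of $\Phi$ for child $I'$. Then
\begin{equation}\label{eq:child}
\Phi_{I'}(z_I(b))=\frac{z_{I'}(b)}{4\sqrt J},\qquad|\Delta\Phi_{I'}|\le\tfrac12|\Delta z| .
\end{equation}
The first statement is a). For the second, b) shows that $\Delta q$ has at most $4J^4$ nonzero entries, with at most two in each family of siblings. Thus $|\Delta\Phi_{I'}|^2\le\frac{2+o(1)}{16}\sum_v(\Delta q_v)^2$, and we use c).

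\emph{Schedule.} Put $\lambda_0=\tan\varphi/(2\sqrt J)$ and $\lambda_l=\lambda_0(4\sqrt J\cos\varphi)^{-l}$. A node $I$ of depth $l$ receives $x_I\in\R^M$ from its parent, and the root receives $0$. Running $I$ means:
\begin{enumerate}
\item one coordinate per slot, read $u_I\in\R^M$, emit $u_I\cos\varphi-x_I\sin\varphi$, and store $\xi_I=u_I\sin\varphi+x_I\cos\varphi$;
\item run the children in order, with $x_{I'}=\lambda_l\Phi_{I'}(\xi_I/\lambda_l)$;
\item emit $\lambda_l\Psi(\xi_I/\lambda_l)$, or emit $\xi_I$ if $I$ is a leaf.
\end{enumerate}
The length is $O_J(n^2)$.

\emph{Distortion.} Fix a slot $t$, and restrict $u_I,x_I,\xi_I$ to the coordinates read so far. Let $U_l$ and $X_l$ be the Euclidean norms of all the $\Delta u_I$ and all the $\Delta\xi_I$ at depth $l$. Put $U=\|\Delta u\|_t$ and $X_{-1}=0$. By d), and because $\sqrt{1+\delta}\cos\varphi\le1-\eta/4$,
\[
X_l\le\sqrt\eta\,U_l+(1-\eta/4)X_{l-1}.
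\]
Hence $\sum_lX_l^2\le16U^2/\eta$. Along the path of started but unfinished nodes, \eqref{eq:child} gives $|\Delta\xi_i|\le\sqrt\eta\,|\Delta u_i|+\frac12|\Delta\xi_{i-1}|$. So this path has $\sum_i|\Delta\xi_i|^2\le4\eta U^2$.

Let $O_I$ be the sum of $|\Delta x_{I'}|^2$ over the children of $I$, plus the squared increment that $I$ has emitted so far in step 3. Since step 1 is a rotation,
\[
\|\Delta g\|_t^2-U^2=\sum_I\big(O_I-|\Delta\xi_I|^2\big).
\]
For a finished node, the summand has modulus at most $\delta|\Delta\xi_I|^2$. For an unfinished node, $0\le O_I\le(1+\delta)|\Delta\xi_I|^2$, so the modulus is at most $|\Delta\xi_I|^2$. Therefore
\[
\big|\|\Delta g\|_t^2-U^2\big|\le20\eta U^2 .
\]
We may take $\mu=\sqrt{1-20\eta}$ and $\nu=\sqrt{1+20\eta}$, and then $\nu/\mu<\kappa$.

\emph{Hidden bits.} At the root take $u_I=\lambda_0z_I(b)/\sin\varphi$. Step 1 then emits a vector of norm at most $1$, which we cancel with the noise. At every other node take $u_I=x_I\tan\varphi$. Step 1 then emits zero, and $\xi_I=x_I/\cos\varphi$. By \eqref{eq:child} and induction, $\xi_I=\lambda_lz_I(b)$ at every node. So step 3 involves only bits of leaves that have already been read.

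At leaf $i$ we have $u_I=\lambda_d\sqrt\eta\,z_I(b)$. By \eqref{eq:orth}, flipping $b_i$ moves this block by at least $\alpha=\lambda_d\sqrt{\eta J}$. The schedule thus hides $n$ bits at amplitude $\alpha$, and
\[
n\alpha^2=\eta J\lambda_0^2\Big(\frac{J_0/J}{1-\eta}\Big)^d\ge\eta J\lambda_0^2(1+\eta/2)^d .
\]
Apply Lemma~\ref{l:red} with memory $O_J(N^{2d})$ and let $d\to\infty$. This gives
\[
\gamma_-\ge\frac{\log(1+\eta/2)}{4\log N},
\]
which is at least an absolute constant times $\eta^3$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The lower bounds persist if the estimator may look ahead by any fixed number $D$ of samples. It suffices to insert, after each slot of the schedule, $D$ slots that read nothing and emit zero.
\end{remark}

\begin{remark}
The examples also limit any non-square version of the BiLipREN that is certified by a quadratic storage function, as in \cite{ren}. Suppose that some realization of $\G$, of any order, has a matrix $P\succeq0$ with
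\[
|P^{1/2}\Delta x_{t+1}|^2+\bar\mu^2|\Delta u_t|^2\le|P^{1/2}\Delta x_t|^2+|\Delta y_t|^2
\]
for all pairs of states and inputs. Then $(P^{1/2}x_t,y_t)\mapsto(P^{1/2}x_{t+1},\bar\mu u_t)$ is well defined and $1$-Lipschitz. Its Kirszbraun extension is a recursive estimator, and telescoping shows that $\beta(\G)\le1/\bar\mu$. For the systems of Proposition~\ref{p:low1}, any such certified constant $\bar\mu$ is therefore smaller than the true one by a factor of at least $L^{1/2-10^5/\kappa^2-o(1)}$ as $L\to\infty$.
\end{remark}

\section{Conclusions}
For square systems and for linear systems, the bi-Lipschitz constants alone bound the noise gain of causal inversion. For nonlinear finite-memory systems with one additional output, we have shown that the worst-case gain grows polynomially in the memory at every distortion $\kappa>1$. The exponent is always below $1/2$, and for large $\kappa$ the deficit has exact order $\kappa^{-2}$.

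Three questions remain open. We have not shown that $\gamma_-=\gamma_+$. Near $\kappa=1$, our bounds leave the order of the exponent between $(\kappa-1)^3$ and $(\kappa-1)^{1/2}$. Finally, our examples are realized with a state dimension that grows with the memory, and we do not know the corresponding law when that dimension is fixed.

\end{document}
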